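# The rate of the accelerated Bregman proximal gradient method: barriers, line search, and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated Bregman proximal gradient algorithm of Gutman and Peña is observed to converge at a rate close to $1/k^2$ with the Burg entropy, where its theory gives no rate. We prove such a rate for the unmodified algorithm. Suppose the convex objective has a bounded sublevel set and its differentiable part is smooth relative to a self-concordant barrier. Then any line search accurate to a factor of two gives error $\mathcal O(\log^3k/k^2)$, even if the solution lies on the boundary.

For the Burg entropy on $\mathbb R^n$ our bound carries a factor $n^2$. We show that a standard line search attains this factor up to logarithms, and that no choice of step sizes gives a dimension-free polynomial rate. Without a line search, the usual step sizes can leave the algorithm undefined on a Poisson inverse problem.

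Finally, for twice differentiable data on a bounded domain, with interior iterates and exact line search, every triangle scaling exponent $\gamma\in[0,2]$ gives error $\mathcal O(\log^4k/k^2)$, with a constant that depends on the dimension. The known bound is $\mathcal O(1/k^\gamma)$.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb E}\ \phi(x):=f(x)+\Psi(x),$$
where $f$ and $\Psi$ are convex functions on a finite dimensional real vector space $\mathbb E$. A convex reference function $h$ defines the Bregman distance $D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. One calls $f$ *$L$-smooth relative to $h$* if $D_f\le LD_h$. In that case the Bregman proximal gradient method satisfies $\phi(x_k)-\phi(x)\le LD_h(x,x_0)/k$, see [3, 8].

Gutman and Peña [6] proposed an accelerated template, recalled as Algorithm 1 below. It combines the updates of Auslender and Teboulle [2] with a line search. They proved the rate $\mathcal O(1/k^\gamma)$ when $f$ is *$(L,\gamma)$-smooth relative to $h$*, that is,
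$$D_f\big((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma LD_h(z,\tilde z)\qquad\text{for }\theta\in(0,1].\tag{1}$$
Hanzely, Richtárik, and Xiao [7] had introduced this kind of triangle scaling condition, together with closely related algorithms.

The experiments in both papers include D-optimal design and Poisson inverse problems with the Burg entropy $h(x)=-\sum_i\log x_i$. For this $h$, relative smoothness gives (1) only with $\gamma=0$. The observed rate is nevertheless about $1/k^2$, and the exponents selected by the line search in [6] stay near $2$. The authors of [7] regarded a general guarantee as out of reach and gave a posteriori certificates instead.

Later work showed that acceleration is impossible in high dimension for general $h$ [4] and for the Shannon entropy [1]. The logarithmic barrier is left open in [1]. Accelerated rates with the Burg entropy are known for other algorithms under further hypotheses, such as a bound on the ratios between iterates [11] or conditions on a pair of reference functions and their sublevel sets [12].

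### 1.1 Main contribution: the rate of the unmodified algorithm

Write $D:=D_h(x,x_0)$ for a comparison point $x$. We prove the following about Algorithm 1.

- **Acceleration.** Let $f$ be $L$-smooth relative to a $\nu$-self-concordant barrier, let the initial sublevel set be bounded, and let the line search be accurate to a factor of two. For $k\ge2+4000D$,
$$\phi(x_{k+1})-\phi(x)=\mathcal O\left(\frac{(H+\nu\log k)^2LD}{k^2}\right),$$
where $H$ measures how far $h$ can fall below $h(x_1)$ on that sublevel set (Theorem 1). A weighted mean of the line-search exponents is asymptotically at least $2$ (Corollary 1). For the two problems above, started at a central point, the bound does not depend on the data matrix (Corollary 2).

- **Other reference functions.** Under (1), with twice differentiable data on a bounded domain of dimension $n$, interior iterates, and exact line search, the rate for large $k$ is $n^{2-\gamma}LD/k^2$ up to logarithms (Theorem 2).

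- **The dimension factor.** With the Burg entropy, the error can be of order $LD/\log n$ during the first $n/4$ iterations, whatever the step sizes (Theorem 3). For a geometric line search with ratio $3/2$, and $\log k\lesssim n\lesssim\sqrt k$, it can be of order $n^2LD/k^2$ up to logarithms (Theorem 4).

- **Fixed step sizes.** The usual schedule for $\gamma=2$ can break down on a Poisson inverse problem, however much $L$ is overestimated (Theorem 5).

The upper bounds rest on one observation. A step is short when the curvature of $h$ at the main iterate is much larger than at the point toward which it moves. Such a step takes the main iterate away from some part of the boundary. Since the main iterate is a running average, it can return only slowly, and so the harmful steps can be counted. Bounding the local length of a path by the change in a barrier is familiar from interior-point theory [10].

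All of our results concern this particular algorithm, not the oracle complexity of the problem class. We do not prove that the line-search exponents are at most $2$, and we have not optimized constants.

### 1.2 Technical assumptions

Sections 1.4 and 2 use the following assumption.

**Assumption 1.**

- (A.1) $h$ is a $\nu$-self-concordant barrier for an open convex set $\Omega\subseteq\mathbb E$, with $\nu\ge1$ and positive definite Hessian. We set $h=\infty$ outside $\Omega$.
- (A.2) $\Psi$ is closed and convex, and $x_0\in X:=\Omega\cap\operatorname{dom}(\Psi)$. The function $f$ is differentiable on an open set containing $X$, and $0\le D_f\le LD_h$ on $X\times X$.
- (A.3) $X_0:=\{x\in X:\phi(x)\le\phi(x_0)\}$ is bounded.

The Burg entropy on $\mathbb R^n$ and $-\log\det$ on $n\times n$ symmetric matrices satisfy (A.1) with $\nu=n$.

Let $\|v\|_x:=\langle\nabla^2h(x)v,v\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$. Let $\omega(r):=r-\log(1+r)$, and note that $\omega(r)\ge r^2/(2+2r)$. We use the following standard facts [9, Sections 4.1 and 4.2], in which $x\in\Omega$ and $r=\|y-x\|_x$.

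- (S1) If $y\in\Omega$, then $\langle\nabla h(x),y-x\rangle\le\nu$.
- (S2) If $y\in\Omega$, then $D_h(y,x)\ge\omega(r)$ and $\langle\nabla h(y)-\nabla h(x),y-x\rangle\ge r^2/(1+r)$.
- (S3) If $r<1$, then $y\in\Omega$ and $\|\cdot\|_y\le\|\cdot\|_x/(1-r)$. By integration, $\|\nabla h(y)-\nabla h(x)\|_x^*\le r/(1-r)$ and $D_h(y,x)\le r^2/(1-r)$.

We also use the three-point identity
$$D_h(a,c)=D_h(a,b)+D_h(b,c)+\langle\nabla h(b)-\nabla h(c),a-b\rangle.$$
In the statements of results, $C$ and $c$ denote positive absolute constants.

### 1.3 Organization of the paper

Section 1.4 collects the geometric estimates. Section 2 states the algorithm and proves its rate for barriers. Section 3 treats condition (1). Section 4 gives the lower bounds, and Section 5 concerns fixed step sizes.

### 1.4 A key lemma

For $x,z\in\Omega$ and $s\ge0$ define
$$\rho(x,z):=8\nu-\langle\nabla h(x),z-x\rangle,\qquad\hat s:=\frac{s}{1+s}.$$
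The function $\rho$ is affine in $z$. Part (a) below shows that it compares the local norms at $x$ and $z$. Part (b) makes it summable along a sequence of running averages.

**Lemma 1.** *Let $x,z,z'\in\Omega$ and $\lambda\in(0,1)$. Put $p:=x+\lambda(z-x)$ and $s:=\lambda\rho(x,z)$.*

*(a) We have $\rho(x,z)\ge7\nu$ and $\|z-x\|_x\le\rho(x,z)-4\nu$. Moreover,*
$$\|\cdot\|_x\le\rho(x,z)\|\cdot\|_z,\qquad|\rho(x,z')-\rho(x,z)|\le\rho(x,z)\|z'-z\|_z.$$

*(b) $\lambda\rho(p,z)\le h(x)-h(p)+9\nu\log\frac1{1-\lambda}$.*

*(c) If $\lambda\le1/2$, then $\hat s/2\le\lambda\rho(p,z)\le2s$.*

*(d) Let $\lambda,\lambda'\in(0,1/2]$, $p':=x+\lambda'(z'-x)$, and $\sigma:=\lambda'\rho(x,z')$. Then*
$$D_h(p',p)\le\sigma\hat\sigma+s\hat s+2s\sigma\le(s+\sigma)^2.$$

*Proof.* Let $g(\tau):=h(x+\tau(z-x))$. By (S1), $g'(\tau)\le\nu/(1-\tau)$.

(a) The first claim is (S1). With $r:=\|z-x\|_x$, (S2) gives
$$2\nu-g'(0)\ge g'(1/2)-g'(0)\ge\frac{r^2}{2+r}\ge r-2,$$
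which implies the second claim.

If $\|v\|_z<1$, then $z\pm v\in\Omega$. The numbers $\rho(x,z\pm v)$ are therefore positive, and their mean is $\rho(x,z)$. Hence $|\rho(x,z+v)-\rho(x,z)|\le\rho(x,z)$ and
$$2\|v\|_x\le\|z+v-x\|_x+\|z-v-x\|_x\le2\rho(x,z).$$
The remaining claims follow by homogeneity in $v$.

(b) We have $\rho(p,z)=8\nu-(1-\lambda)g'(\lambda)$ and $-\lambda g'(\lambda)\le g(0)-g(\lambda)$. Thus
$$\lambda\rho(p,z)\le g(0)-g(\lambda)+8\nu\lambda+\lambda\big(g(\lambda)-g(0)\big).$$
Both $\lambda$ and $(g(\lambda)-g(0))/\nu$ are at most $\log\frac1{1-\lambda}$.

(c) Let $R:=8\nu-g'$, which is positive and nonincreasing on $[0,1/2]$. Part (a) at the point $x+\tau(z-x)$ gives
$$(1-\tau)\sqrt{g''(\tau)}\le4\nu-(1-\tau)g'(\tau).$$
So $g''\le R^2$ on $[0,1/2]$, that is, $(1/R)'\le1$. Therefore $\hat s\le\lambda R(\lambda)\le s$. The claim follows from $\rho(p,z)=8\nu\lambda+(1-\lambda)R(\lambda)$ and $8\nu\le2\rho(x,z)$.

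(d) By the proof of (c),
$$D_h(p,x)+D_h(x,p)=\lambda\big(R(0)-R(\lambda)\big)\le s-\hat s=s\hat s.$$
Likewise $D_h(p',x)\le\sigma\hat\sigma$. If $\|v\|_x=\hat s$, then (S3) and the three-point identity give
$$0\le D_h(x+v,p)\le2s\hat s+\langle\nabla h(x)-\nabla h(p),v\rangle.$$
Hence $\|\nabla h(x)-\nabla h(p)\|_x^*\le2s$. Since $\|p'-x\|_x\le\sigma$, the three-point identity for $p',x,p$ finishes the proof. □

## 2 Accelerated Bregman proximal gradient with a barrier

Algorithm 1 is [6, Algorithm 3], written in terms of $t_k=1/L_k$.

---

**Algorithm 1** Accelerated Bregman proximal gradient template

1. **input:** $x_0\in X$. Set $z_0:=x_0$ and $A_{-1}:=0$.
2. **for** $k=0,1,2,\dots$ **do**
3. For a trial step $t>0$, let $A:=A_{k-1}+t$, $\theta:=t/A$, and
$$\begin{aligned}y&:=(1-\theta)x_k+\theta z_k,\\ z^+&:=\arg\min_z\{t(\langle\nabla f(y),z\rangle+\Psi(z))+D_h(z,z_k)\},\\ x^+&:=(1-\theta)x_k+\theta z^+.\end{aligned}$$
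4. Pick $t=t_k$, and denote the resulting $A,\theta,y,z^+,x^+$ by $A_k,\theta_k,y_k,z_{k+1},x_{k+1}$.
5. **end for**

---

We say that $t$ *passes* if $z^+$ exists and
$$\delta(t):=A_{k-1}\phi(x_k)+t\big(\phi(z^+)-D_f(z^+,y)\big)+D_h(z^+,z_k)-A\phi(x^+)\ge0.$$
Otherwise $t$ *fails*. This is the decrease condition (15) of [6]. The convexity of $\Psi$ gives
$$\delta(t)\ge D_h(z^+,z_k)+A_{k-1}D_f(x_k,y)-AD_f(x^+,y),\tag{2}$$
with equality when $\Psi$ is an indicator function.

Put $\delta_k:=\delta(t_k)$. For $x\in X$, the optimality of $z_{k+1}$ and the convexity of $f$ give
$$t_k\big(\phi(z_{k+1})-D_f(z_{k+1},y_k)\big)+D_h(z_{k+1},z_k)\le t_k\phi(x)+D_h(x,z_k)-D_h(x,z_{k+1}).$$
Summing, we obtain [6, Corollary 5] with its slack retained:
$$A_k\big(\phi(x_{k+1})-\phi(x)\big)+\sum_{i=0}^k\delta_i\le D_h(x,x_0).\tag{3}$$

**Definition 1.** The step sizes are *bracketed* if every $t_k$ passes, $t_0\ge1/(2L)$, and for each $k\ge1$ either $\theta_k\ge1/2$ or some $t'\in(t_k,2t_k]$ fails.

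This covers the largest passing step, which is the rule in [6, Theorem 4]. It also covers the *geometric search* with ratio $\alpha\in(1,2]$. That search starts from the previous step and scales it up or down by $\alpha$ until $t$ passes and $\alpha t$ fails.

The experiments in [6] set $\theta_k=\gamma_k/(k+\gamma_k)$, that is, $t_k=A_{k-1}\gamma_k/k$, and search for $\gamma_k$ on a uniform grid. Such a step meets the definition whenever $\gamma_k$ passes, the next grid point fails, and $\gamma_k$ is at least the grid spacing.

**Theorem 1.** *Suppose Assumption 1 holds and the step sizes are bracketed. Let $H:=h(x_1)-\inf_{X_0}h$. Then for all $x\in X$ and $k\ge2+4000D_h(x,x_0)$,*
$$\phi(x_{k+1})-\phi(x)\le C\,\frac{(H+\nu\log k)^2\,LD_h(x,x_0)}{k^2}.$$

The proof charges each iteration either to the sum in Lemma 1(b) or to the slack in (3). Let $\rho_k:=\rho(x_k,z_k)$.

**Lemma 2.** *Under the hypotheses of Theorem 1, for every $k\ge1$,*
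$$1+\frac12\log\frac{\rho_{k+1}}{\rho_k}\le320\sqrt{1+LA_k}\;\theta_k\rho_{k+1}+2000\,\delta_k.$$

*Proof.* Drop the index $k$ and write $x^+,z^+$ for the new iterates. Set $\kappa:=10^{-5}$ and
$$u:=\theta\rho(x,z^+),\qquad v:=\theta\rho_k,\qquad w:=\theta\rho_{k+1},\qquad d:=\|z^+-z\|_z.$$
If $(1+LA)vw>\kappa$, then
$$1+\tfrac12\log(w/v)\le\sqrt{w/v}\le320\sqrt{1+LA}\;w,$$
and we are done.

So assume $(1+LA)vw\le\kappa$. Since $vw\ge49\theta^2$, we have $\theta<1/4$. Lemma 1(a,c) gives
$$|u-v|\le vd,\qquad(1+LA)\hat uv\le2\kappa.\tag{4}$$
In particular $\min\{u,v\}\le1$, and so $1+u\le2(1+d)$.

*Step 1: a lower bound on the slack.* Let $G:=D_f(\cdot,y)$, which is convex and nonnegative on $X$. Put
$$\sigma:=\max\{u,\hat v\},\qquad\lambda:=\frac{\sigma}{\rho(x,z^+)}\in[\theta,1/2],\qquad p:=x+\lambda(z^+-x).$$
Then $x^+=(1-\theta/\lambda)x+(\theta/\lambda)p$ and $\theta/\lambda=u/\sigma$. By convexity and Lemma 1(d),
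$$G(x^+)-(1-\theta)G(x)\le\frac u\sigma G(p)\le\frac{Lu}\sigma(\sigma\hat\sigma+v\hat v+2v\sigma)\le Lu(\hat u+4v).$$
Moreover, $u(\hat u+4v)=\hat u\big(u+4v(1+u)\big)\le9\hat uv(1+d)$. Thus (2), (4), and (S2) yield
$$\delta_k\ge\omega(d)-18\kappa(1+d).\tag{5}$$

*Step 2: $d>1/20$.* Suppose not. Then (4) gives $\hat u\ge v/3$, and hence $(1+LA)v^2\le6\kappa$. We show that every $t'\in(t,2t]$ passes, contrary to Definition 1. Let $A'\le2A$, $\theta'\le2\theta$, and $y'$ be the quantities associated with $t'$.

Let $B:=\{q\in\operatorname{dom}(\Psi):\|q-z\|_z\le1/2\}\subseteq X$. For $q\in B$ put $p_q:=x+\theta(q-x)$. Lemma 1(a) gives $\theta\rho(x,q)\le3v/2$. By Lemma 1(d), both $D_f(p_q,y)$ and $D_f(p_q,y')$ lie in $[0,13Lv^2]$. Their difference is affine in $q$, with gradient $\theta(\nabla f(y')-\nabla f(y))$. Since $z^+\in B$,
$$t'|\langle\nabla f(y')-\nabla f(y),q-z^+\rangle|\le52LAv^2<0.004.$$
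The optimality of $z^+$ and (S3) give
$$t'\big(\langle\nabla f(y),q-z^+\rangle+\Psi(q)-\Psi(z^+)\big)\ge-\frac{2d}{1-d}\Big(\frac12+d\Big)>-0.058.$$
If $\|q-z\|_z=1/2$, then also
$$D_h(q,z)-D_h(z^+,z)\ge\omega(1/2)-\frac{d^2}{1-d}>0.09.$$
So the objective of the subproblem for $t'$ is larger at every such $q$ than at $z^+$. This objective is closed and convex, so it has a minimizer $z'$ with $d':=\|z'-z\|_z<1/2$.

Let $x':=y'+\theta'(z'-z)$. Since $\|y'-x\|_x\le2v\le1/2$, (S3) and Lemma 1(a) give $\|x'-y'\|_{y'}\le4vd'$. Therefore
$$A'D_f(x',y')\le64LAv^2d'^2\le d'^2/3\le D_h(z',z).$$
By (2), $t'$ passes.

*Step 3: conclusion.* For $d>1/20$ we have $\omega(d)\ge(1+d)/882$. So (5) gives $\delta_k\ge(1+d)/1100$. By Lemma 1(c) and (4), $w/v\le2(1+d)$. Hence
$$1+\tfrac12\log(w/v)\le1.5(1+d)\le2000\,\delta_k.\qquad\square$$

*Proof of Theorem 1.* Taking $x=x_0$ in (3) shows that every $x_k$ lies in $X_0$. Since $1-\theta_i=A_{i-1}/A_i$, Lemma 1(b) telescopes to
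$$\sum_{i=1}^k\theta_i\rho_{i+1}\le H+9\nu\log(A_k/A_0).$$
We have $\rho_1=8\nu$ because $x_1=z_1$, and $\rho_{k+1}\ge7\nu$. Summing Lemma 2 therefore gives
$$k\le1+320\sqrt{1+LA_k}\,\Big(H+9\nu\log\frac{A_k}{A_0}\Big)+2000\sum_{i=1}^k\delta_i.\tag{6}$$

If $\phi(x_{k+1})\le\phi(x)$ there is nothing to prove. If $LA_k\ge k^2$, the theorem follows from (3). In the remaining case, (3) gives $\sum_i\delta_i\le D_h(x,x_0)$, and we have $A_k/A_0\le2k^2$ and $1+LA_k\le3LA_k$. Then (6) yields
$$k/2\le320\sqrt{3LA_k}\,\big(H+9\nu\log(2k^2)\big).$$
Substitute this lower bound on $A_k$ into (3). □

The next result allows the solution to lie on the boundary of $\Omega$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\bar\phi:=\inf_X\phi$ and write $\theta_k=\gamma_k/(k+\gamma_k)$. Then*
$$\phi(x_k)-\bar\phi=\mathcal O\Big(\frac{\log^3k}{k^2}\Big),\qquad\frac{\sum_{i=1}^k\gamma_i/i}{\sum_{i=1}^k1/i}\ge2-\mathcal O\Big(\frac{\log\log k}{\log k}\Big),$$
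*with constants that depend on the instance and on $t_0$.*

*Proof.* For $x\in X_0$ and $\eta\in(0,1]$, integrating (S1) gives
$$D_h\big((1-\eta)x+\eta x_0,x_0\big)\le\nu\log(1/\eta)+\rho(x_0,x).$$
The last term is bounded on $X_0$. Use this comparison point in (3) with $\eta=A_0/A_k$, and let $\phi(x)\to\bar\phi$. We get
$$A_k\big(\phi(x_{k+1})-\bar\phi\big)+\sum_i\delta_i\le\nu\log(A_k/A_0)+\mathcal O(1).$$
Now (6) implies $1/A_k=\mathcal O(\log^2k/k^2)$, and the first claim follows. The second follows from $A_k/A_0=\prod_{i=1}^k(1+\gamma_i/i)$. □

**Corollary 2.** *Let $h$ be the Burg entropy on $\mathbb R^n$, let the step sizes be bracketed, and let $k\ge Cn\log(2n)$.*

*(a) For D-optimal design, $f(x)=-\log\det(V\operatorname{Diag}(x)V^\top)$ on the unit simplex with $V$ of full row rank, the start $x_0=\mathbf 1/n$ gives*
$$\phi(x_{k+1})-\bar\phi\le Cn^3\log^3k/k^2.$$

*(b) For the Poisson inverse problem, $f(x)=D_{KL}(b,Px)$ on $\mathbb R^n_+$ with $0\ne b\ge0$ and $P\ge0$ without zero rows or columns, the start $x_{0,i}=\|b\|_1/(n(P^\top\mathbf 1)_i)$ gives*
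$$\phi(x_{k+1})-\bar\phi\le C\|b\|_1n^3\log^3k/k^2.$$

*Proof.* Relative smoothness holds with $L=1$ in (a) by [8], and with $L=\|b\|_1$ in (b) by [3]. In (b), rescale the variables and $f$ so that $L=1$, $x_0=\mathbf 1/n$, and, up to a constant,
$$f(x)=\sum_ix_i-\sum_jb_j\log(Px)_j,\qquad\|b\|_1=1.$$

In both cases some minimizer $x^*$ lies in the unit simplex. The point $x:=(1-k^{-2})x^*+k^{-2}x_0$ satisfies $D_h(x,x_0)\le2n\log k$ and $\phi(x)-\bar\phi\le2n/k^2$. If $t_0\ge k^2$, the claims follow from (3). Otherwise, by Theorem 1, it suffices to check that $H=\mathcal O(n\log k)$.

In (a), the entries of $\nabla f(x_0)$ lie in $[-n,0]$. The numbers $1/x_{1,i}$ therefore differ by at most $nt_0$, and the least of them is at most $n$. Hence $H\le n\log(1+t_0)$.

In (b), $1/x_{1,i}\le n+t_0$. For a point of $X_0$ with coordinate sum $S$, comparison with $x_0$ gives $S-1-\log(nS)\le0$, and so $S\le2n$. Hence $H\le n\log(2n+2t_0)$. □

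**Cost of the line search.** At $k=0$ every $t\le1/L$ passes. Indeed, the subproblem then majorizes $t\phi$ up to a constant, so it has a solution by (A.3), and (2) applies. For $k\ge1$ every sufficiently small $t$ passes, by the last computation in Step 2.

When $X$ is bounded, $z^+$ always exists and we can quantify this. The point $x_1$ has weight $A_0/A_{k-1}$ in the average $x_k$, so $\rho(x_k,x_1)\le8\nu A_{k-1}/A_0$. By Lemma 1(a),
$$\sup_X\rho(x_k,\cdot)\le R_k:=8\nu\Big(1+\sup_X\rho(x_1,\cdot)\Big)\frac{A_{k-1}}{A_0}.$$
With $d=\|z^+-z_k\|_{z_k}$, this gives $\|x^+-y\|_{x_k}\le\theta R_k\min\{d,2\}$. On the other hand, $D_h(z^+,z_k)\ge\min\{d,1\}^2/4$. By (S3) and (2), every $\theta\le c/(R_k\sqrt{1+LA_{k-1}})$ passes. Halving from $t=A_{k-1}$ thus finds a bracketed step with $\mathcal O(\log(R_k+LA_{k-1}))$ gradient evaluations.

## 3 Exact line search under triangle scaling

We now drop self-concordance. Inequalities (2) and (3) remain valid, with $X=\Omega\cap\operatorname{dom}(\Psi)$ and $\Psi$ closed and convex. The characteristic function of a cone, see [5], takes the place of the barrier in the analysis.

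Let $\Omega$ be a bounded open convex set of dimension $n$, and let $\mathcal K$ be the closed cone generated by $\Omega\times\{1\}$. For $x,z\in\Omega$ define
$$m(z,x):=\min\{m:\ m(x,1)-(z,1)\in\mathcal K\}\ge1.$$
This function is convex and continuous in $z$. It satisfies $m(z,y)\le m(z,x)$ whenever $y$ lies between $x$ and $z$.

**Theorem 2.** *Suppose $f$ is convex, $h$ is strictly convex, both are twice continuously differentiable on $\Omega$, and (1) holds on $\Omega$ for some $\gamma\in[0,2]$. Suppose every trial subproblem has its solution in $\Omega$. Assume that every $t_k$ passes, that $t_0\ge1/(2L)$, and that for $k\ge1$ either $\theta_k\ge1/2$ or $t_k$ is a limit of failing steps.*

*Let $M:=\sup_{z\in\Omega}m(z,x_1)$. Then for all $x\in X$ and $k\ge Cn\log^2(2Mk)$,*
$$\phi(x_{k+1})-\phi(x)\le C\,\frac{n^{2-\gamma}\log^4(2Mk)\,LD_h(x,x_0)}{k^2}.$$

*Proof.* Put $m_i:=m(z_i,x_i)$, $m_i^+:=m(z_{i+1},x_i)$, and $\Lambda:=\log(2MA_k/A_0)$.

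*Step 1: what the line search implies.* If $0<s<1/m(z,y)$, then $y=(1-s)x+sz$ for some $x\in\Omega$. Let $\tilde z\to z$ in (1) with $\theta=s$, and then let $s\to1/m(z,y)$. This gives
$$\nabla^2f(y)\preceq L\,m(z,y)^{2-\gamma}\nabla^2h(z).$$
For a trial step at iteration $i$, apply Taylor's formula along the segments $[y,x^+]$ and $[z_i,z^+]$ to get
$$D_f(x^+,y)\le L\theta^2\max\{m_i,m(z^+,x_i)\}^{2-\gamma}D_h(z^+,z_i).$$

The point $z^+$ is continuous in $t$. To see this, add the optimality conditions for $t$ and $t'$, with solutions $z^+$ and $z'$. They give $\langle\nabla h(z')-\nabla h(z^+),z'-z^+\rangle\to0$ as $t'\to t$, and $h$ is strictly convex. So (2) implies
$$LA_i\theta_i^2\max\{m_i,m_i^+\}^{2-\gamma}\ge1\qquad\text{whenever }\theta_i<1/2.\tag{7}$$

*Step 2: a telescoping sum.* For $U\in\operatorname{int}\mathcal K$ let
$$F(U):=\int_{\mathcal K^*}e^{-\langle\sigma,U\rangle}\,d\sigma.$$
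This function is finite, positive, homogeneous of degree $-(n+1)$, and nonincreasing in the order induced by $\mathcal K$.

Fix a nonzero $\sigma_0\in\mathcal K^*$. The cone $\mathcal K^*$ is a disjoint union of rays parallel to $\sigma_0$ with endpoints in $\mathcal K^*$. Integrating along these rays first shows that $\langle\sigma_0,U\rangle F(U)$ is also nonincreasing.

Apply this to $U_i:=A_i(x_{i+1},1)=U_{i-1}+t_i(z_{i+1},1)$, choosing $\sigma_0$ to vanish at the boundary point $m_i^+(x_i,1)-(z_{i+1},1)$ of $\mathcal K$. We obtain $F(U_i)\le F(U_{i-1})/(1+\theta_im_i^+)$. Since $e^\Lambda U_0-U_k\in\mathcal K$ and $\theta_i\le\log(A_i/A_{i-1})$,
$$\sum_{i=1}^k\log(1+\theta_im_i^+)\le(n+1)\Lambda,\qquad\sum_{i=1}^k\theta_i\le\Lambda.\tag{8}$$

*Step 3: counting.* Call $i$ *good* if $m_i^+\ge m_i/2$. The index $1$ is good. At any index that is not good, $m_{i+1}\le m_i^+<m_i/2$. Since $1\le m_i\le MA_k/A_0$ for $i\le k+1$, the number $k'$ of good indices in $\{1,\dots,k\}$ is at least $k\log2/\Lambda$.

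By (3) we may assume $LA_k\le k^2$, so that $\Lambda\le2\log(2Mk)$. The hypothesis on $k$ then gives $k'>4(n+1)\Lambda$. By (8), some good index satisfies
$$\theta_i\le2\Lambda/k'<1/2,\qquad\theta_im_i^+\le4(n+1)\Lambda/k'.$$
At this index (7) gives $k'^2\le64LA_k(n+1)^{2-\gamma}\Lambda^2$. Combine this with $k'\ge k\log2/\Lambda$ and (3). □

For the Shannon entropy on the simplex, relative smoothness gives (1) with $\gamma=1$ [7]. Theorem 2 then gives the rate $nLD/k^2$ up to logarithms. This is consistent with [1], whose lower bound needs dimension of order $k^2$.

## 4 Dependence on the dimension

From now on $h$ is the Burg entropy and $x_0=\mathbf 1$. When $\Psi=0$, the update of $z$ reads
$$1/z^+_i=1/z_{k,i}+t\nabla_if(y),\tag{9}$$
and $z^+$ exists if and only if every right-hand side is positive.

**Theorem 3.** *For every $n\ge4$ there is a convex $f$ on $\mathbb R^n_{++}$, $L$-smooth relative to $h$ and with a minimizer $\bar x$, with the following property. For $\Psi=0$, $1\le k\le n/4$, and any positive step sizes for which $x_k$ is defined,*
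$$f(x_k)-f(\bar x)\ge c\,\frac{LD_h(\bar x,x_0)}{\log n}.$$

*Proof.* Let $b:=42(1+\log n)$ and $a_i:=1+i/n$. Define $\psi$ by $\psi(2b)=0$ and
$$\psi'(u)=\max\{-1,\min\{1,u/b-2\}\},$$
and let $f(x):=\sum_i\psi(x_i)/a_i$. We can take $L=9b$ and $\bar x=2b\mathbf 1$, so that $D_h(\bar x,x_0)\le2bn$. Since $\psi\ge b/2$ on $(0,b]$, it suffices to show that $x_{k,i}\le b$ for at least $n/2$ coordinates.

Let $J:=\{j<k:1/2\le A_j<2\}$ and set $\theta_k:=0$. From $\theta_j\le1$ and $\theta_j\le\log(A_j/A_{j-1})$ we get
$$\sum_{j\in J}(\theta_j+\theta_{j+1})\le2(1+\log4)<5.$$
Discard every $i$ such that $0<a_i-A_j<1/n$ for some $j<k$. There are at most $k$ of these. For the other coordinates let
$$Y_i:=\sum_{j\in J,\ A_j<a_i}\frac{2(\theta_j+\theta_{j+1})}{a_i-A_j}.$$
Then $\sum_iY_i\le10n(1+\log n)$. So at least $n/2$ of them have $Y_i\le40(1+\log n)$.

Fix such an $i$. We claim that $A_j<a_i$ and $z_{j+1,i}=a_i/(a_i-A_j)$ for all $j<k$. For $j=0$ this follows from (9). Assume it holds for all indices below $j$. The point $y_j$ is a convex combination of $z_1,\dots,z_j$ in which $z_{l+1}$ has weight at most $\theta_l+\theta_{l+1}$. Also $z_{l+1,i}\le2$ when $A_l<1/2$. Hence $y_{j,i}\le2+Y_i\le b$.

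Now (9) gives $1/z_{j+1,i}=1-A_j/a_i$, which must be positive. This proves the claim. The same estimate gives $x_{k,i}\le b$. □

At $k=\lfloor n/4\rfloor$ this error exceeds the guarantee of the nonaccelerated method by a factor of order $k/\log k$. The next theorem shows that the dimension can also enter multiplicatively, long after the first $n$ iterations.

**Theorem 4.** *Let $N\ge2$ and $K$ be integers with $\log K\le N\le\sqrt K$. There is an instance of dimension $n\le CN$ that satisfies Assumption 1, with $\Psi$ the indicator of a polyhedron and with a minimizer $\bar x$, on which the geometric search with ratio $3/2$ and initial guess $t=1$ gives*
$$\phi(x_K)-\phi(\bar x)\ge c\,\frac{N^2}{\log^3N}\cdot\frac{LD_h(\bar x,x_0)}{K^2}.$$

*Proof.* We arrange that $t=1$ passes and $t=3/2$ fails at every iteration $k\le K$. Then $A_{k-1}=k$, and $x_k$ is the mean of $z_1,\dots,z_k$. The function $f$ is a sum over independent blocks of variables, and each block causes the failures during one window of time. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

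*Windows.* Put $q:=K/N^2\ge1$ and define
$$k_1:=2,\qquad\ell_i:=\min\{k_i,\lceil\sqrt{qk_i}\rceil\},\qquad k_{i+1}:=k_i+\ell_i.$$
Then $\ell_i\le\ell_{i+1}\le2\ell_i$ and $\ell_i^2\le4qk_i$. Take one block for each $i$ with $k_i\le8K$.

The sequence $k_i$ doubles while $k_i\le q$, and afterwards $\sqrt{k_{i+1}}\ge\sqrt{k_i}+\sqrt q/3$. So there are $\mathcal O(N)$ blocks. Since $\ell_i\le6K/N$, at least $N/2$ of them have $k_i\ge K$.

*The path of a block.* Fix $i$ and write $\ell:=\ell_i$, $a:=k_{i+1}$, and $M:=a/\ell\lesssim N$. The block has two variables, constrained by $0\le u\le v\le M$. In the intended run, both coordinates of $z_k$ equal
$$Z(k):=\frac a{a-\min\{k,k_i\}}.$$
Let $\mu$ be the mean of $Z(1),\dots,Z(k_i)$. Then $\mu\le2(1+\log M)$. Also $M-\mu\ge M/9$, because $Z(j)\le2M/3$ for $j\le k_i/2$. Put
$$p(\tau):=M-(M-\mu)k_i/\tau.$$
For $k\ge k_i$, both coordinates of $x_k$ equal $p(k)$, and those of the trial point $y$ equal $p(k+t)$. On $[k_i,a+2]$ we have $p'\asymp1/\ell$ and $|p''|\lesssim1/\ell^2$. So the interval $I:=[p(k_i+1),p(a+1)]$ has length $\asymp1$ and lies in $[1,\mathcal O(\log N)]$.

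*The function of a block.* Let $\psi$ vanish to the right of $I$. Let its derivative be continuous, equal to $-2/a$ to the left of $I$, and affine on $I$. Thus $\psi''\asymp1/a$ on $I$.

Define $\chi(p(\tau)):=\sin^2(\pi\tau)$ on $I$ and $\chi:=0$ elsewhere. Then $|\chi'|\lesssim\ell$ and $|\chi''|\lesssim\ell^2$. For a large constant $\Gamma$, set $\eta:=1/(\Gamma\ell)^2$, $Q:=\Gamma^3\ell^2/a$, and
$$f_i(u,v):=\psi(u)+\frac Q2\big(u-v+\eta\chi(u)\big)_+^2.$$

On $\{u\le v\}$ the expression in parentheses is at most $\eta$. The only possibly negative contribution to the Hessian is in the $uu$ entry, is supported on $u\in I$, and has size at most $Q\eta^2|\chi''|\lesssim1/(\Gamma a)$. Hence $f_i$ is convex on the feasible set when $\Gamma$ is large.

The Hessian has norm $\lesssim\Gamma^3q$. On $\{u<v\}$ it vanishes unless $u\in I$, and its entries involving $v$ vanish unless $v\le u+1$. So $f_i$ is $L$-smooth relative to $h$ on the feasible set, with $L\asymp\Gamma^3q\log^2N$.

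*The first two iterations.* Add two scalar variables with no further constraints. The first has the function $w/3-\log w$. The second has a function whose derivative is $-2/5$ on $(0,10/3]$, $0$ on $[35/9,5]$, $1$ on $[6,\infty)$, and affine in between. Both functions are $\mathcal O(1)$-smooth relative to $h$.

By (9), the subproblem for $t=3/2$ has no solution at $k=0$ or at $k=1$. With unit steps, the $z$-coordinate of the first variable equals $3$ from $k=1$ on. That of the second equals $5/3$ at $k=1$ and $5$ from $k=2$ on.

*The step $t=1$ passes.* Argue by induction on $k$. If $k<k_i$ and $t\le3/2$, then $y$ lies on the diagonal of block $i$, to the left of $I$. The gradient there is $(-2/a,0)$, and both coordinates of $z^+$ equal $Z(k+t)$.

If $k\ge k_i$ and $t=1$, then $\chi$ vanishes at $y$. The gradient is $(\psi',0)$ with $\psi'\le0$, so $z^+=(M,M)$.

Unit steps therefore follow the intended run. The only nonzero contribution to $D_f(x^+,y)$ comes from the first scalar variable at $k=0$, and it equals that variable's contribution to $D_h(z^+,z_0)$. By (2), $t=1$ passes.

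*The step $t=3/2$ fails.* Let $k_i\le k<k_{i+1}$, and use the notation of block $i$. We bound the terms of (2), which is an equality here, with constants independent of $\Gamma$.

In block $i$ we have $\chi=1$ and $\chi'=0$ at $y$. The gradient is $(g,-\Gamma/a)$ with $(\Gamma-2)/a\le g\le\Gamma/a$. Hence
$$z^+=\Big(\frac M{1+\zeta},M\Big),\qquad\zeta:=tgM\ge\frac{\Gamma-2}\ell.$$
The second term of $f_i$ vanishes at $x_k$, equals $Q\eta^2/2$ at $y$, and has gradient $(\Gamma/a,-\Gamma/a)$ at $y$. Consequently
$$kD_{f_i}(x_k,y)\lesssim\frac1{\ell^2},\qquad AD_{f_i}(x^+,y)\ge\frac{\zeta^2}{1+\zeta}-\frac{AQ\eta^2}2,\qquad AQ\eta^2\lesssim\frac1{\ell^2}.$$
The block contributes $\log(1+\zeta)-\zeta/(1+\zeta)$ to $D_h(z^+,z_k)$. Its total contribution to $\delta(t)$ is thus at most $\mathcal O(1/\ell^2)-\omega(\zeta)$.

In a block $j>i$, we have $D_{f_j}(x_k,y)=0$, and the coordinates of $z$ grow by a factor of at most $1+3/((j-i)\ell)$. Together these blocks contribute at most $\sum_{j>i}9/((j-i)\ell)^2\le15/\ell^2$.

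In the blocks $j<i$ and in the scalar variables, the gradient at $y$ is zero. They contribute only through $kD_f(x_k,y)$. This is nonzero only for $j=i-1$ at $k=k_i$, or for the second scalar variable at $k=2$. In both cases it is $\mathcal O(1/\ell^2)$.

Since $\omega(s)/s^2$ is decreasing, $\omega(\zeta)\ge\omega(\Gamma-2)/\ell^2$. So $\delta(3/2)<0$ once $\Gamma$ is a sufficiently large absolute constant.

*The error.* Let $\bar x$ place both variables of each block at the right endpoint of $I$, and the scalar variables at $3$ and $4$. Then $\bar x$ is a minimizer and $D_h(\bar x,x_0)\lesssim N\log N$.

In each block with $k_i\ge K$, the iterate $x_K$ lies to the left of $I$, where $\psi\gtrsim1/K$. Hence $\phi(x_K)-\phi(\bar x)\gtrsim N/K$. The theorem follows because $L\asymp K\log^2N/N^2$. □

In this instance $x_1\ge\mathbf 1$ and the coordinates on $X_0$ are polynomially bounded in $N$, so $H=\mathcal O(N\log N)$. Theorem 1 is therefore sharp up to logarithmic factors over the class of bracketed step sizes. We do not know whether always taking the largest passing step does better for large $k$.

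## 5 Fixed step sizes

The experiments in [6, 7] also use a schedule with no line search:
$$\theta_0=1,\qquad\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2,\qquad t_k=\frac1{L\theta_k}.\tag{10}$$
These steps are increasing and satisfy $A_k=1/(L\theta_k^2)\ge k^2/(4L)$.

**Theorem 5.** *Let $0<t_0\le t_1\le\cdots$ be given and let $K\ge1$. There is a Poisson inverse problem with two measurements, $\mathcal O(\log2K)$ variables, and $\|b\|_1\le720(1+\log K)/A_K$, on which Algorithm 1 with these steps and $x_0=\mathbf 1$ reaches a subproblem without a solution at iteration $K$.*

*Proof.* Let $B:=120(1+\log K)$ and $N:=\lceil10B\rceil$. The variables are $u,w_1,\dots,w_N$. Let $\bar w$ be the mean of the $w_i$, and let $r:=u/B+\bar w$. For $\beta\in(0,6B/A_K]$ take $b:=(\beta,0)$ and $Px:=\frac\beta2(r,\bar w)$. Then
$$\partial_uf=\frac\beta B\Big(\frac12-\frac1r\Big),\qquad\partial_{w_i}f=\frac\beta N\Big(1-\frac1r\Big).$$

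Consider an auxiliary recursion in which $r$ is clipped to $[3/4,3/2]$ in these formulas. Put $s_k:=1+\sum_{j<k}t_j\partial_uf(y_j)$, and let the $u$-coordinate of $z_k$ be $1/\max\{s_k,t_K/(5A_K)\}$. In this recursion
$$\frac{\beta}{6B}\le-\partial_uf\le\frac{5\beta}{6B},\qquad|\partial_{w_i}f|\le\frac\beta{3N}.$$
By (9), all $w$-coordinates stay in $[5/6,5/4]$ through iteration $K$.

The number $s_{K+1}$ is continuous in $\beta$. It tends to $1$ as $\beta\to0$ and is nonpositive at $\beta=6B/A_K$. Choose $\beta$ so that $s_{K+1}=0$. Then $\beta A_K\ge6B/5$, and so
$$s_{j+1}\ge\frac{A_K-A_j}{5A_K}\qquad\text{for }j<K.$$
In particular, the truncation of $s_k$ is inactive for $k\le K$.

If $A_j\le A_K/2$, the $u$-coordinate of $z_{j+1}$ is at most $10$. Otherwise it is at most $5A_K/((K-j)t_{j+1})$, and the weight of $z_{j+1}$ in any $y_k$ is at most $\theta_j+\theta_{j+1}\le4t_{j+1}/A_K$. Hence for $k\le K$ the $u$-coordinate of $y_k$ is at most
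$$10+20(1+\log K)\le B/4.$$
So $r\in[5/6,3/2]$ at each of these points, and the clipping is inactive too. The auxiliary recursion thus agrees with Algorithm 1 up to iteration $K$, where (9) requires $1/z^+_u=s_{K+1}=0$. □

The instance is $\|b\|_1$-smooth relative to $h$. For the schedule (10), $L/\|b\|_1$ is at least of order $K^2/\log K$. No fixed safety factor on $L$ therefore makes (10) well defined on all Poisson inverse problems. With a bracketing line search, Theorem 1 applies to the same instances.

## References

[1] J. Aguirre and D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. *arXiv preprint arXiv:2607.27476*, 2026.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

[3] H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

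[4] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83, 2022.

[5] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21(4):860–885, 1996.

[6] D. Gutman and J. Peña. A unified framework for Bregman proximal methods: subgradient, gradient, and accelerated gradient schemes. Preprint, August 2019.

[7] F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Computational Optimization and Applications*, 79:405–440, 2021.

[8] H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2004.

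[10] Y. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Foundations of Computational Mathematics*, 8:533–560, 2008.

[11] D. Scieur. ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. *arXiv preprint arXiv:2609.38741*, 2026.

[12] Y. Yamashita, S. Takahashi, and A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. *arXiv preprint arXiv:2609.34773*, 2026.
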